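# SINGLETONS DECIDE WHETHER ACCUMULATION PREVENTS MODEL COLLAPSE: AN EXACT ERROR LAW AT FIXED COMPUTE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model retrained on a size-$T$ subsample of an accumulating pool is known to keep error $O(T^{-c})$ on a Zipf corpus. That guarantee has a loose constant and needs a perfectly unbiased generator. In the same memorization model, we determine the error for every generator that reproduces an item seen $x$ times at a fraction $r(x)$ of its training frequency, with $r$ nondecreasing. A scalar recursion defines a critical count $z_n$, and the error at generation $n$ is of order $\min(1,z_n/T)^c$, uniformly in $T$, $n$ and $r$. When $1\ll z_n\ll T$ the recursion also gives the leading constant. The clean-data rate survives to generation $n$ if and only if $(1-r(1))\log n$ stays bounded, so only the treatment of singletons matters. Interpolation, absolute discounting and count cutoffs give critical counts growing as a power of $n$, as $\log n$ and as $\log\log n$. For the unbiased generator we identify the number of real samples a training set is worth, to within six samples, for every distribution and every generation.

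## 1 INTRODUCTION

Training on model-generated data erodes the tail of a distribution (Shumailov et al., 2024). Keeping all earlier data limits the damage (Gerstgrasser et al., 2024), but a learner with fixed compute can only subsample what it keeps (Kazdan et al., 2025). For this *accumulate-subsample* workflow, Anonymous (2026, Theorem 1) bounds the missing mass $E_n$ of the generation-$n$ model when the generator is unbiased:

$$\limsup_{n\to\infty}\mathbb E[E_n]\le\sum_i p_i\left[\frac{4C_k}{4C_k+Tp_i}+e^{-Tp_i/2}\right],\qquad C_k=k(1+k)\sum_{m\ge1}(1+mk)^{-2}. \tag{1}$$

Here $T$ is the training budget and $kT$ synthetic samples arrive per generation. For $p_i\propto i^{-\beta}$ the right side is $\Theta(T^{-c})$ with $c=1-1/\beta$.

Unbiasedness is a restrictive hypothesis, because estimators commonly discount low counts or drop them. Eq. (1) does not say how much of this can be tolerated, or what happens beyond that point. We answer both questions, in four results.

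**A two-sided law without unbiasedness.** For every nondecreasing retention profile we bound the error above and below, for every distribution and at every generation. On Zipf data the bounds match, and a deterministic recursion is asymptotically exact once collapse is under way (Theorem 1).

**The exact unbiased constant.** We replace Eq. (1) by a bound that is smaller term by term, holds at every $n$, and is asymptotically attained (Theorem 2).

**A necessary and sufficient condition.** The clean rate persists exactly when the loss on singletons is $O(1/\log n)$ (Corollary 1).

**Three speeds of collapse.** Three standard treatments of rare counts give polynomial, logarithmic and doubly logarithmic collapse, each with an explicit constant (Corollary 2).

## 2 Related Work

**Bounded error under accumulation.** Gerstgrasser et al. (2024), Dey & Donoho (2024) and Barzilai & Shamir (2025) bound parametric error when the whole pool is used. Bakshi & Chakraborty (2026) compute squared-error trajectories for categorical data. The closest work is Anonymous (2026), whose model and variance estimate we use. That paper treats biased generation through a noiseless mean-field equation for temperature and through simulations of count discounting. It proves no error bound for a biased generator.

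**Tail loss under replacement.** The memorization model is due to Hutter (2021), and Dohmatob et al. (2024) brought it to model collapse. Its clean-data asymptotics go back to Karlin (1967). Suresh et al. (2025) obtain forgetting probabilities under replacement by iterating $x\mapsto1-e^{-x}$. Our Eq. (6) adapts their device to a growing pool. Counting ancestors, which gives the matching lower bound, is a standard idea in population genetics (Kingman, 1982).

**Biased generation and urns.** Marchi et al. (2024) show by stochastic approximation that temperature drives an accumulating loop on a finite alphabet to degenerate limits. Qiao et al. (2026) prove power-law variance decay under selection in a Gaussian model. That bias can defeat accumulation is therefore known. Nonlinear and multi-draw urns (Laruelle & Pagès, 2013; Lasmar et al., 2016) are likewise analysed by comparison with a deterministic flow, for a fixed number of colours as time grows. We borrow that comparison, but need it uniformly in budget, generation and generator, down to expected counts of order one. To our knowledge, no earlier result determines the missing mass of accumulate-subsample under a biased generator, or its constant under an unbiased one.

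## 3 Setting and Theory

**Setting.** Fix $k>0$ and let $T$ and $kT$ be positive integers. The pool $P_0$ consists of $T$ independent draws from a distribution $p$ on items $i=1,2,\dots$. At generation $j$, a training set of size $T$ is drawn from $P_j$ with replacement, as in the proof of Eq. (1). It contains item $i$ exactly $X_{j,i}$ times. The generator then chooses a distribution $q_j$, and $kT$ independent draws from $q_j$ join the pool. The error is

$$E_n=\sum_i p_i\,\mathbf 1\{X_{n,i}=0\}.$$

Put $s_j=1+jk$, $h_j=k/s_{j+1}$ and $H_n=\sum_{j<n}h_j$, so that $H_n=\log n+O(1)$. When following one item we drop the index $i$. Let $Z_j$ be its pool count divided by $s_j$, and $\Delta_j$ its number of new copies. Conditionally on what precedes each draw,

$$X_j\sim\mathrm{Bin}(T,Z_j/T),\qquad \Delta_j\sim\mathrm{Bin}(kT,q_j),\qquad Z_{j+1}=(1-h_j)Z_j+h_j\Delta_j/k. \tag{2}$$

A *Zipf corpus* has $p_i=Ci^{-\beta}$ with $\beta>1$ fixed. We write $c=1-1/\beta$ and $\kappa=C^{1/\beta}/(\beta-1)$.

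**Retention profiles.** A *profile* is a nondecreasing function $r:\{1,2,\dots\}\to[0,1]$, which may depend on $T$. Set $w(x)=xr(x)$ and $w(0)=0$. A generator *has profile* $r$ if $Tq_{j,i}=w(X_{j,i})$ for every item and generation. Its remaining mass goes to symbols outside the support of $p$, such as an unknown-word token. Section 4.3 treats generators that renormalize instead. The unbiased generator of Eq. (1) is the case $r\equiv1$.

A generator *retains at least* $r$ if always $Tq_{j,i}\ge w(X_{j,i})$, and *at most* $r$ if the reverse inequality always holds. Such generators may depend on the whole history in any way.

### 3.1 The Error Under an Arbitrary Profile

For $z\ge0$ define

$$\bar r(z)=\mathbb E\,r(1+Y),\quad Y\sim\mathrm{Bin}\big(T-1,\min(1,z/T)\big),\qquad \gamma_j(z)=1-h_j+h_j\bar r(z).$$

The noiseless version of Eq. (2) is

$$\Phi_0(z)=z,\qquad \Phi_{j+1}(z)=\Phi_j(z)\,\gamma_j(\Phi_j(z)). \tag{3}$$

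**Lemma 1 (the flow).** *If $X\sim\mathrm{Bin}(T,z/T)$ then $\mathbb E\,w(X)=z\bar r(z)$. The functions $\bar r(z)$ and $\Phi_n(z)/z$ are continuous and nondecreasing, and $1/s_n\le\Phi_n(z)/z\le1$.*

There is therefore a unique $z_n\in[1,s_n]$ with $\Phi_n(z_n)=1$. We call it the *critical count*. It is the number of real occurrences an item needs, in the noiseless dynamics, to be expected once in training set $n$.

**Lemma 2 (loss probability).** *If the generator retains at least $r$, then $\Pr(X_{n,i}=0)\le Kz_n/(Tp_i)$, where $K\ge1$ depends only on $k$. If it retains at most $r$, then $\Pr(X_{n,i}=0)\ge1-Tp_i/z_n$.*

**Lemma 3 (tracking at every horizon).** *Fix $\epsilon>0$. Take any sequence of instances, each with its own $T$, $n$, $r$, generator and real corpus. Suppose an item has real count $z\to\infty$ and satisfies*

$$w(X_j)\le Tq_j\le(1+\eta)\,w(X_j)\quad\text{for all }j<n, \tag{4}$$

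*where $\eta\to0$ and $\eta H_n\to0$. Then, conditionally on the real corpus,*

$$e^{-\Phi_n(e^{\epsilon}z)}-o(1)\le\Pr(X_n=0)\le e^{-\Phi_n(e^{-\epsilon}z)}+o(1).$$

The flow can amplify a small perturbation without bound, so $Z_n$ need not be close to $\Phi_n(z)$. The proof shows that all the noise can be absorbed into a small change of the starting point. This requires no smoothness of $r$ and no limit on $n$.

**Theorem 1** (Error law under accumulate-subsample)**.** *Parts (a) and (b) hold for every $p$, $T$, $n$ and profile $r$.*

***(a)*** *If the generator retains at least $r$, then $\mathbb E[E_n]\le K\sum_i\min(p_i,\,z_n/T)$.*

***(b)*** *If it retains at most $r$, then $\mathbb E[E_n]\ge\sum_i p_i\,(1-Tp_i/z_n)_+$.*

***(c)*** *If it has profile $r$ and the corpus is Zipf, then*

$$\mathbb E[E_n]=\Theta\big(\min(1,z_n/T)^c\big),$$

*with constants depending only on $k$ and $\beta$. Moreover, along any sequence of $(T,n,r)$ with $z_n\to\infty$ and $z_n/T\to0$,*

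$$\mathbb E[E_n]=(1+o(1))\sum_i p_i\,e^{-\Phi_n(Tp_i)}. \tag{5}$$

For $r\equiv1$ we have $z_n=1$, which recovers the rate in Eq. (1). In that case the noise affects the leading constant, and we compute it next.

### 3.2 The Exact Unbiased Constant

Let $g(x)=1-e^{-x}$. Starting from $\lambda_n=1$, define backwards

$$\lambda_j=(1-h_j)\lambda_{j+1}+g\big(k\,g(\lambda_{j+1}/s_{j+1})\big),\qquad \alpha_n=g(\lambda_0). \tag{6}$$

The number $\alpha_n$ depends only on $n$ and $k$. Write $m(x)=\sum_i p_i(1-p_i)^x$ for the expected error after $x$ clean samples.

**Theorem 2** (Effective sample size under unbiased accumulation)**.** *Let $r\equiv1$. For every $p$, $T$ and $n$,*

$$m(\alpha_nT+6)\;\le\;\mathbb E[E_n]\;\le\;\sum_i p_i(1-\alpha_np_i)^T. \tag{7}$$

*The sequence $\alpha_n$ is nonincreasing, with limit $\alpha_\infty\ge1/(2+C_k)\ge1/4$. On a Zipf corpus, as $T\to\infty$ and uniformly in $n$,*

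$$\mathbb E[E_n]\sim\alpha_n^{-c}\,m(T)\sim\Gamma(1+c)\,\kappa\,(\alpha_nT)^{-c}.$$

The proof shows that the expected number of real samples with a descendant in training set $n$ lies between $\alpha_nT$ and $\alpha_nT+6$.

**Relation to Eq. (1).** Since $C_k\ge1$,

$$(1-\alpha_np_i)^T\le e^{-Tp_i/(2+C_k)}\le\frac{4C_k}{4C_k+Tp_i}.$$

Each term of our upper bound is thus at most the first of the two terms in Eq. (1), and it decays exponentially in $Tp_i$. At $k=1$, numerical iteration of Eq. (6) gives $\alpha_\infty\approx0.47$. For $\beta=2$ and large $T$, the long-run error is then about $1.46\,m(T)$, where Eq. (1) gives about $5.4\,m(T)$.

## 4 When and How Fast the Tail Is Lost

### 4.1 The Singleton Criterion

**Corollary 1** (The condition that replaces unbiasedness)**.** *On a Zipf corpus let $T\to\infty$, and let $n$ and the generator's profile $r$ depend on $T$ in any way. Then*

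$$\mathbb E[E_n]=O(T^{-c})\quad\Longleftrightarrow\quad(1-r(1))\log(1+nk)=O(1).$$

*The condition on the right is also sufficient for any generator that retains at least $r$.*

Over an infinite horizon no loss at any count is tolerable. This part does not need $r$ to be monotone.

**Proposition 1** (Converse to Eq. (1))**.** *Fix $p$ and $T$. Suppose $Tq_{j,i}=w(X_{j,i})$ for a function with $0\le w(x)\le x$ that is not the identity on $\{0,\dots,T\}$. Then $\lim_n\mathbb E[E_n]\ge1-\sum_i p_i^2$.*

### 4.2 Three Speeds of Collapse

Singletons decide whether the error grows, and the rest of the profile decides how fast. The first two rules below are the interpolation of Jelinek & Mercer (1980) and the absolute discounting of Ney et al. (1994), with the freed mass placed off the support of $p$.

**Corollary 2** (Exact collapse rates)**.** *On a Zipf corpus let $n,T\to\infty$ in any way that makes the relevant right side tend to zero.*

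***(a) Interpolation.*** *If $r\equiv\rho$ for a fixed $\rho\in[0,1)$, then*

$$\mathbb E[E_n]\sim\Gamma(1+c)\,\kappa\left(\frac{\Gamma(\rho+1/k)}{\Gamma(1+1/k)}\cdot\frac{n^{1-\rho}}{T}\right)^{c}.$$

***(b) Absolute discounting.*** *If $w(x)=(x-d)_+$ for a fixed $d\in(0,1]$, then*

$$\mathbb E[E_n]\sim\kappa\left(\frac{d\log n}{T}\right)^{c}.$$

***(c) Count cutoffs.*** *If $r$ is any fixed profile with $r(1)<1$ and $r(L)=1$ for some $L$, then*

$$\mathbb E[E_n]\sim\kappa\left(\frac{\log\log n}{T}\right)^{c}.$$

In (c), the leading term depends on neither the cutoff $L$ nor the size of the discount below it. The proof also shows that every fixed profile other than $r\equiv1$ has $z_n\ge(1-o(1))\log\log n$ when $\log\log n=o(T)$. No such profile collapses at a slower order.

### 4.3 Renormalized Generators

A generator may return the freed mass to the items it keeps, so that $q_{j,i}=w(X_{j,i})/\sum_l w(X_{j,l})$. If the denominator vanishes, let it use the empirical distribution. This generator retains at least $r$, so Theorem 1(a) always applies.

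**Proposition 2** (Renormalization)**.** *Suppose $x-w(x)\le L+\delta x$ for all $x$, where $L,\delta\ge0$ and $(\delta+LT^{-c})\log n\to0$. On a Zipf corpus with $z_n\to\infty$ and $z_n/T\to0$, Eq. (5) also holds for the renormalized generator. In particular, Corollary 2(b) and (c) hold for it whenever $\log n=o(T^c)$.*

## 5 Limitations and Conclusion

**Scope.** The results concern missing mass in the memorization model, with subsampling done with replacement. They make no claim about neural language models. **Generators.** The matching lower bound needs a nondecreasing profile, and it covers renormalization only under the condition of Proposition 2. Generators that inflate the tail at the expense of the head fall outside the two-sided law. **Precision.** We give no rate for the $o(1)$ in Eq. (5).

**Conclusion.** At fixed compute, accumulation with an unbiased generator preserves a computable fraction of the real sample, about 47% when $k=1$. Any fixed nondecreasing discount on rare counts ends that protection. The order of the error is then set by one number, the critical count, and a scalar recursion gives both that number and the leading constant.

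# A PROOFS

Let $\mathcal F_j$ contain the history up to the formation of $P_j$. Put $a_j=h_j/(1-h_j)=k/s_j$. Then $\sum_j a_j^2<\infty$, and

$$\tfrac1{1+k}\le1-h_j\le\gamma_j\le1,\qquad h_j\le\log(s_{j+1}/s_j)\le a_j\le(1+k)h_j. \tag{8}$$

**Proof of Lemma 1.** The identity $x\binom Tx=T\binom{T-1}{x-1}$ gives $\mathbb E[Xr(X)]=z\bar r(z)$. A binomial law is continuous and stochastically increasing in its success probability, so $\bar r$ and each $\gamma_j$ are continuous and nondecreasing. By induction, so is $\Phi_n(z)/z=\prod_{j<n}\gamma_j(\Phi_j(z))$. This product lies between $\prod_{j<n}(1-h_j)=1/s_n$ and $1$. □

We use two consequences throughout. First, $\Phi_j(z)$ is nonincreasing in $j$. Second,

$$\Phi_j(tz)\ge t\,\Phi_j(z)\ \text{ for }t\ge1,\qquad \Phi_j(tz)\le t\,\Phi_j(z)\ \text{ for }0\le t\le1. \tag{9}$$

**The one-step decomposition.** When $Z_j>0$, set $A_j=\Delta_j/(kZ_j)$. By Eq. (2),

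$$Z_{j+1}=Z_j(1-h_j+h_jA_j)=Z_j\,\gamma_j(Z_j)(1+\xi_j),\qquad \xi_j=\frac{h_j\,(A_j-\bar r(Z_j))}{\gamma_j(Z_j)}. \tag{10}$$

Assume Eq. (4). Lemma 1 gives $\bar r(Z_j)\le\mathbb E[A_j\mid\mathcal F_j]\le(1+\eta)\bar r(Z_j)$. A binomial variable of mean $u$ has second moment at most $u^2+u$. Apply this to $\Delta_j$ and then to $X_j$, using $w(x)\le x$. Together these facts give

$$0\le\mathbb E[\xi_j\mid\mathcal F_j]\le\eta a_j,\qquad \mathbb E[A_j^2\mid\mathcal F_j]\le(1+\eta)^2\Big(1+\frac{1+1/k}{Z_j}\Big). \tag{11}$$

**Proof of Lemma 2.** Let $v_j=\Phi_j(z_n)$, so that $z_n=v_0\ge v_1\ge\dots\ge v_n=1$. Recall that $Z_0\sim\mathrm{Bin}(T,p_i)$.

*Upper bound.* Let $U_j=\min(1,v_j/Z_j)$, with $U_j=1$ when $Z_j=0$. We claim

$$\mathbb E[U_{j+1}\mid\mathcal F_j]\le\big(1+(2+1/k)a_j^2\big)U_j. \tag{12}$$

This is immediate if $Z_j\le v_j$, so suppose $Z_j>v_j\ge1$. The variable $U_{j+1}$ is nonincreasing in $\Delta_j$. Lowering $q_j$ to $w(X_j)/T$ therefore only increases the left side, and we may use Eq. (11) with $\eta=0$. Since $1+\xi_j\ge(1-h_j)/\gamma_j(Z_j)$,

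$$\frac1{1+\xi_j}=1-\xi_j+\frac{\xi_j^2}{1+\xi_j}\le1-\xi_j+a_j^2\,(A_j-\bar r(Z_j))^2.$$

The right side has conditional mean at most $1+(2+1/k)a_j^2$. Also $\gamma_j(Z_j)\ge\gamma_j(v_j)=v_{j+1}/v_j$, so $U_{j+1}\le U_j/(1+\xi_j)$. This proves Eq. (12).

At the final time, $\Pr(X_n=0\mid\mathcal F_n)\le e^{-Z_n}\le U_n$. At the initial time, $U_0\le2z_n/(1+Z_0)$ and $\mathbb E[1/(1+Z_0)]\le1/(Tp_i)$. The bound follows with $K=2\prod_{j\ge0}(1+(2+1/k)a_j^2)<\infty$.

*Lower bound.* Let $W_j=\min(1,Z_j/v_j)$. If $Z_j\ge v_j$ then $W_{j+1}\le1=W_j$. Otherwise

$$\mathbb E[Z_{j+1}\mid\mathcal F_j]\le Z_j\gamma_j(Z_j)\le Z_j\,v_{j+1}/v_j.$$

So $W$ is a supermartingale, and $\Pr(X_n\ge1)\le\mathbb E\min(1,Z_n)=\mathbb E W_n\le\mathbb E W_0\le Tp_i/z_n$. □

**Proof of Lemma 3.** Pool counts never decrease, so $Z_j\ge z/s_j>0$. Also $T\ge z\to\infty$. Fix $\theta\in(0,1)$ and an integer $J$, and put $v_j^\pm=\Phi_j(e^{\pm\epsilon}z)$.

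*Step 1: the first $J$ generations.* Let $f_j(y)=y\gamma_j(y)$ and $\delta=\epsilon/(2J)$. Condition on $\mathcal F_j$ for some $j<\min(J,n)$, and write $y=Z_j\ge z/s_J\to\infty$. Chebyshev's inequality gives $X_j/y\to1$ in probability. Given $X_j$ and $q_j$, the variable $A_j$ has mean $Tq_j/y$ and variance at most $(1+\eta)X_j/(ky^2)$. By Eq. (4), $A_j-r(X_j)\to0$ in probability.

Let $Y^\pm\sim\mathrm{Bin}(T-1,\min(1,e^{\pm\delta}y/T))$ be independent of $X_j$. By Chebyshev's inequality, $1+Y^-\le X_j\le1+Y^+$ with probability tending to one. (If $e^\delta y\ge T$, the second inequality is certain.) Since $r$ is nondecreasing with values in $[0,1]$, on the event $X_j\ge1$ we have

$$\bar r(e^{-\delta}y)-r(X_j)\le\Pr(1+Y^->X_j\mid X_j),\qquad r(X_j)-\bar r(e^{\delta}y)\le\Pr(1+Y^+<X_j\mid X_j).$$

Both right sides tend to zero in probability. By Eq. (10),

$$\gamma_j(e^{-\delta}y)-o_P(1)\le Z_{j+1}/y\le\gamma_j(e^{\delta}y)+o_P(1).$$

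Because $\gamma_j\ge1/(1+k)$, the factors $e^{\pm\delta}$ absorb the error terms. So with probability tending to one, uniformly over the history,

$$f_j(e^{-\delta}Z_j)\le Z_{j+1}\le f_j(e^{\delta}Z_j).$$

Induction with Eq. (9) now gives, with probability tending to one,

$$\Phi_j(e^{-j\delta}z)\le Z_j\le\Phi_j(e^{j\delta}z)\qquad\text{for all }j\le\min(J,n). \tag{13}$$

*Step 2: all later generations.* If $n\le J$, set $\sigma=n$; Eq. (13) already gives $v_\sigma^-\le Z_\sigma\le v_\sigma^+$. Otherwise let $\sigma$ be the first $j\in[J,n]$ with $Z_j\le\theta$, or $n$ if there is none. For $J\le j\le n$ define

$$Q_j=\prod_{l=J}^{\min(j,\sigma)-1}(1+\xi_l),\qquad \widetilde Q_j=\prod_{l=J}^{\min(j,\sigma)-1}\frac{1+\xi_l}{1+\mathbb E[\xi_l\mid\mathcal F_l]}.$$

The process $\widetilde Q$ is a martingale of mean one. By Eq. (11), once $\eta\le1$, its $l$-th factor has conditional variance at most $Ba_l^2$, where $B=4(1+(1+1/k)/\theta)$. Hence

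$$\mathrm{Var}(\widetilde Q_n)\le\exp\Big(B\sum_{l\ge J}a_l^2\Big)-1.$$

Eqs. (8) and (11) also give $1\le Q_j/\widetilde Q_j\le e^{(1+k)\eta H_n}\to1$. By Kolmogorov's maximal inequality, $e^{-\epsilon/2}\le Q_j\le e^{\epsilon/2}$ for all $j$, outside an event of probability at most $\omega_J+o(1)$. Here $\omega_J\to0$ as $J\to\infty$ with $\theta$ and $\epsilon$ fixed.

Suppose these bounds and Eq. (13) hold. Then Eq. (9) gives $v_J^-\le Z_JQ_j\le v_J^+$. For $J\le j\le\sigma$ we have

$$Z_j=Z_JQ_j\prod_{l=J}^{j-1}\gamma_l(Z_l),\qquad v_j^\pm=v_J^\pm\prod_{l=J}^{j-1}\gamma_l(v_l^\pm).$$

Each $\gamma_l$ is nondecreasing, so induction on $j$ yields $v_j^-\le Z_j\le v_j^+$ up to and including $j=\sigma$.

*Step 3: the final training set.* Work on the $\mathcal F_\sigma$-measurable event $v_\sigma^-\le Z_\sigma\le v_\sigma^+$, and put $\pi=\Pr(X_n=0\mid\mathcal F_\sigma)$.

If $\sigma=n$, then $\pi=(1-Z_n/T)^T=e^{-Z_n}+O(1/T)$.

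If $\sigma<n$, then $Z_\sigma\le\theta$. Since $\mathbb E[Z_{j+1}\mid\mathcal F_j]\le(1+\eta h_j)Z_j$, eventually $\mathbb E[Z_n\mid\mathcal F_\sigma]\le2\theta$, and so $\pi\ge1-2\theta$. Also $v_n^-\le v_\sigma^-\le\theta$, so $e^{-v_n^-}\ge1-\theta$.

In both cases

$$e^{-v_n^+}-2\theta-o(1)\le\pi\le e^{-v_n^-}+\theta+o(1).$$

Take expectations and pass to the limit along the sequence. Then let $J\to\infty$, and finally $\theta\to0$. □

**Zipf sums.** Let $\mu(x)=\sum_{i:\,p_i\le x}p_i$. On a Zipf corpus, comparison with an integral gives

$$\mu(x)\sim\kappa x^c\ \ (x\to0),\qquad \mu(x)=\Theta(\min(1,x)^c),\qquad \#\{i:p_i>x\}\le(C/x)^{1/\beta}. \tag{14}$$

**Proof of Theorem 1.** For (a) and (b), multiply the bounds of Lemma 2 by $p_i$ and sum, using that probabilities lie in $[0,1]$.

For (c), put $x=z_n/T$. The sum in (a) is at most $\min\{1,\ \mu(x)+x(C/x)^{1/\beta}\}$, and the sum in (b) is at least $\mu(x/2)/2$. Eq. (14) gives the stated order.

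To prove Eq. (5), let $z_n\to\infty$ and $x\to0$. For fixed $t\in[1/2,2]$ put $S(t)=\sum_i p_ie^{-\Phi_n(tTp_i)}$. Fix $R\ge2$ and $\epsilon\in(0,\log2)$, and split the items into three groups.

- Items with $p_i\le x/R$ have total mass $O(R^{-c}x^c)$.
- Items with $p_i>Rx$ contribute at most $Kx$ each to $\mathbb E[E_n]$, by Lemma 2. They contribute at most $2x$ each to $S(t)$, because $\Phi_n(tTp_i)\ge tp_i/x$ by Eq. (9). Both totals are $O(R^{-1/\beta}x^c)$.
- The remaining items have total mass $O(R^cx^c)$ and satisfy $Tp_i\ge z_n/R\to\infty$. So $Z_0/(Tp_i)\to1$ in probability, uniformly over the group. Lemma 3 holds along every sequence and hence also uniformly. Applied with $\epsilon/2$, it places $\Pr(X_{n,i}=0)$ between $e^{-\Phi_n(e^{\epsilon}Tp_i)}-o(1)$ and $e^{-\Phi_n(e^{-\epsilon}Tp_i)}+o(1)$.

Since $R$ is arbitrary,

$$S(e^{\epsilon})-o(x^c)\le\mathbb E[E_n]\le S(e^{-\epsilon})+o(x^c). \tag{15}$$

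Let $\zeta$ be a positive random variable with $\Pr(\zeta\ge y)=e^{-\Phi_n(yz_n)}$. Then $S(t)=\mathbb E\,\mu(x\zeta/t)$. We have $\Pr(\zeta\ge1)=1/e$, and Eq. (9) gives $\Pr(\zeta\ge y)\le e^{-y}$ for $y\ge1$. Thus $1/e\le\mathbb E\zeta^c\le2$.

Use the first relation of Eq. (14) on $\{\zeta\le x^{-1/2}\}$, and the second on its complement. This gives

$$S(t)=(1+o(1))\,t^{-c}\,\kappa\,x^c\,\mathbb E\zeta^c. \tag{16}$$

By Eqs. (15) and (16), every limit point of $\mathbb E[E_n]/S(1)$ lies in $[e^{-c\epsilon},e^{c\epsilon}]$. Let $\epsilon\to0$. □

**Proof of Theorem 2.** Comparing the series for $C_k$ with $\int_1^\infty(1+uk)^{-2}du=1/(k(1+k))$ gives $1\le C_k\le2$.

*The recursion.* The map $\lambda_{j+1}\mapsto\lambda_j$ is increasing. It satisfies $\lambda_j\le\lambda_{j+1}$ because $g(u)\le u$. Hence every $\lambda_j$ is at most $1$, and $\alpha_{n+1}\le\alpha_n$.

Put $b=\lambda_{j+1}/s_{j+1}$ and $y=(1+k)b$. Using $g(u)\ge u/(1+u)$ twice, and then convexity of $u\mapsto1/(1+u)$,

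$$\lambda_j\ge\lambda_{j+1}\Big(1-h_j+\frac{h_j}{1+y}\Big)\ge\frac{\lambda_{j+1}}{1+h_jy}.$$

So $1/\lambda_j\le1/\lambda_{j+1}+k(1+k)/s_{j+1}^2$. Summing over $j$ gives $1/\alpha_n\le1+1/\lambda_0\le2+C_k$.

*Upper bound.* For an integer $N\ge1$ and $u\in[0,1]$,

$$0\le e^{-Nu}-(1-u)^N\le Nu^2/2. \tag{17}$$

The two binomial Laplace transforms in one step are

$$\mathbb E[e^{-b\Delta_j}\mid\mathcal F_j,X_j]=\Big(1-\frac{g(b)X_j}{T}\Big)^{kT},\qquad \mathbb E[e^{-kg(b)X_j}\mid\mathcal F_j]=\Big(1-\frac{g(kg(b))Z_j}{T}\Big)^{T}.$$

Apply Eq. (17) to each, and use $b\le1/s_{j+1}$:

$$0\le e^{-\lambda_jZ_j}-\mathbb E[e^{-\lambda_{j+1}Z_{j+1}}\mid\mathcal F_j]\le\frac{k\,\mathbb E[X_j^2\mid\mathcal F_j]+k^2Z_j^2}{2Ts_{j+1}^2}. \tag{18}$$

The left inequality gives

$$\Pr(X_{n,i}=0)\le\mathbb E e^{-Z_n}\le\mathbb E e^{-\lambda_0Z_0}=(1-\alpha_np_i)^T.$$

*Lower bound.* Give the $T$ real samples distinct labels. An unbiased generator copies a uniformly chosen training sample, so let every copy inherit its parent's label. The labels evolve independently of the values of the real samples. If $V_n$ labels appear in training set $n$, then $\mathbb E[E_n]=\mathbb E\,m(V_n)$. The function $m$ is convex and nonincreasing, so by Jensen's inequality it suffices to prove $\mathbb EV_n\le\alpha_nT+6$.

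A single label follows Eq. (2) with $Z_0=1$ and $q_j=X_j/T$. As in Anonymous (2026, Lemmas 1 and 2), $\mathbb E[\Delta_j\mid\mathcal F_j]=kZ_j$ and $\mathrm{Var}(\Delta_j\mid\mathcal F_j)\le k(1+k)Z_j$. So $Z$ is a martingale with $\mathbb EZ_j^2\le1+C_k\le3$, and $\mathbb EX_j^2\le4$.

The expected errors in Eq. (18) therefore sum to at most $2C_k/T\le4/T$. Replacing $(1-Z_n/T)^T$ by $e^{-Z_n}$ costs at most $3/(2T)$ more. Hence

$$e^{-\lambda_0}-6/T\le\Pr(X_n=0\mid Z_0=1)\le e^{-\lambda_0}.$$

Summing over labels gives $\alpha_nT\le\mathbb EV_n\le\alpha_nT+6$.

*Zipf asymptotics.* If $\zeta$ is standard exponential, then $\sum_i p_ie^{-up_i}=\mathbb E\,\mu(\zeta/u)$ and $m(u)=\mathbb E\,\mu(g(\zeta/u))$. By Eq. (14) and dominated convergence, both are asymptotic to $\Gamma(1+c)\kappa u^{-c}$ as $u\to\infty$. Now $(1-\alpha_np_i)^T\le e^{-\alpha_nTp_i}$ and $\alpha_n\ge1/4$. So the two sides of Eq. (7) agree asymptotically, uniformly in $n$. □

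**Proof of Corollary 1.** By Theorem 1(c), $\mathbb E[E_n]=O(T^{-c})$ exactly when $z_n=O(1)$. By Eq. (8), $H_n$ and $\log(1+nk)$ agree within a factor $1+k$. Put $\ell=1-r(1)$.

Since $\bar r\ge r(1)$, we have $1/\gamma_j\le1+\ell a_j$. Hence $z_n\le e^{(1+k)\ell H_n}$. This proves sufficiency, for which only Theorem 1(a) is needed.

For necessity, let $z<T$. The event $Y=0$ shows that $1-\bar r(y)\ge\ell(1-z/T)^T$ for all $y\le z$. Therefore

$$\Phi_n(z)\le z\exp\big(-\ell\,(1-z/T)^T H_n\big). \tag{19}$$

If $z_n$ is bounded, take $z=z_n$ to get $\ell H_n\le(1-z_n/T)^{-T}\log z_n=O(1)$. □

**Proof of Proposition 1.** Put $\psi(z)=\mathbb E[X-w(X)]$ for $X\sim\mathrm{Bin}(T,z/T)$. This function is continuous on $[0,T]$ and positive on $(0,T)$. By Eq. (2), $\mathbb E[Z_{j+1}\mid\mathcal F_j]=Z_j-h_j\psi(Z_j)$.

So $Z$ is a bounded supermartingale. It converges to some $Z_\infty$, and $\sum_j h_j\psi(Z_j)<\infty$ almost surely. Since $\sum_j h_j=\infty$, we get $Z_\infty\in\{0,T\}$.

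Finally, $\mathbb EZ_\infty\le Tp_i$ gives $\lim_n\Pr(X_{n,i}=0)=\Pr(Z_\infty=0)\ge1-p_i$. Sum against $p_i$ by dominated convergence. □

**Proof of Corollary 2.** (a) Here $\Phi_n(z)=z/z_n$, with

$$z_n=\prod_{j<n}\frac{j+1+1/k}{j+\rho+1/k}\sim\frac{\Gamma(\rho+1/k)}{\Gamma(1+1/k)}\,n^{1-\rho}.$$

So $\zeta$ in Eq. (16) is standard exponential, and $\mathbb E\zeta^c=\Gamma(1+c)$.

For (b) and (c), let $y_n=d\log n$ and $y_n=\log\log n$ respectively, so that $y_n=o(T)$. It suffices to show, for each $\epsilon\in(0,1)$, that

$$\Phi_n((1-\epsilon)y_n)\to0,\qquad\Phi_n((1+\epsilon)y_n)\to\infty. \tag{20}$$

Indeed, Eq. (20) gives $z_n\sim y_n$ and $\zeta\to1$ in probability. The uniform exponential tail of $\zeta$ then gives $\mathbb E\zeta^c\to1$, and Eqs. (5) and (16) apply.

Write $v_j=\Phi_j(v_0)$ with $0<v_0\le T$. With $\psi$ as in the previous proof, $v_j-v_{j+1}=h_j\psi(v_j)$.

(b) Now $\psi(z)=d\Pr(X\ge1)$, which lies in $[d\,g(z),\,d]$. The upper bound gives $v_n\ge v_0-dH_n$. The lower bound gives

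$$dH_n\le\sum_{j<n}\frac{v_j-v_{j+1}}{g(v_j)}\le\int_{v_n}^{v_0}\frac{\mathrm du}{g(u)}=\log\frac{e^{v_0}-1}{e^{v_n}-1},$$

so $v_n\le e^{v_0-dH_n}$. Both limits in Eq. (20) follow.

(c) At $z=(1-\epsilon)y_n$ we have $(1-z/T)^T=(\log n)^{-1+\epsilon+o(1)}$. Eq. (19) then gives the first limit. This step uses only that $r(1)<1$ is fixed.

For the second limit, put $y=(1+\epsilon/2)y_n$. For $z\in[y,T]$ and large $n$, stochastic monotonicity and the Chernoff bound give

$$\psi(z)\le L\Pr\big(\mathrm{Bin}(T,y/T)\le L\big)\le Le^{-y}(ey/L)^L=o(1/H_n).$$

The steps taken from points at or above $y$ therefore lower a trajectory by $o(1)$ in total. A trajectory started at $(1+\epsilon)y_n$ stays above $y$ through generation $n$, and $y\to\infty$. □

**Proof of Proposition 2.** Let $D$ be the number of distinct items in the real corpus. By Eq. (14), $\mathbb ED\le\sum_i\min(1,Tp_i)=O(T^{1-c})$. The renormalized generator creates no new symbols, so at every generation

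$$T(1-\delta-LD/T)\le\sum_l w(X_{j,l})\le T.$$

Since $z_n\le s_n$, we have $n\to\infty$. Choose $\eta>0$ with $\eta\log n\to0$ and $\delta+LT^{-c}=o(\eta)$. By Markov's inequality, $\delta+LD/T\le\eta/2$ with probability tending to one. This event depends only on the real corpus, and on it Eq. (4) holds for all items and generations.

The proof of Eq. (5) uses only the upper bound of Lemma 2 and Lemma 3. The first holds because the generator retains at least $r$. The second is applied only to the middle group of items, where the exceptional event changes each probability by $o(1)$. Hence Eq. (5) holds.

The rules in Corollary 2(b) and (c) have $x-w(x)$ bounded, so for them we may take $\delta=0$ and $L$ fixed. □
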